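\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\reg}{\mathtt{regret}}
\newcommand{\qu}{q_U}
\newcommand{\qi}{q_I}
\newcommand{\eps}{\epsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}

\title{Short Proofs of the Regret Bounds for\\
User-User and Item-Item Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online recommendation model of Bresler and Karzand, in which users
and items have hidden types, a random sign matrix says which user types like
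which item types, and no user may receive the same item twice. Their main result
is that user-user and item-item collaborative filtering are each nearly optimal
in one parameter regime. It consists of two upper bounds and two lower bounds on
regret. We give short, self-contained proofs of all four, for the same
algorithms and with the same or better constants. For the lower bounds, a union
bound over shallow decision trees replaces the analysis of matrix regularity and
posterior distributions, and one exponential potential controls the number of
recommended items of each type. For the item-item upper bound, fixing the order
of the candidate representatives in advance removes the need to understand their
distribution.
\end{abstract}

\section{Introduction}

A recommendation system learns what its users like by making recommendations,
and it pays for the lesson with those that are disliked. If it may not repeat an
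item, it can never stop learning. Collaborative filtering (CF) reduces the cost
by transferring ratings between similar users (\emph{user-user} CF) or between
similar items (\emph{item-item} CF).

Bresler and Karzand~\cite{BK} determined how much each kind of transfer can save
in a latent variable model. They bounded the regret of one algorithm of each
kind. They also proved that no algorithm does much better when only the users,
or only the items, have structure. This paper reproves these four theorems. Most
of the work in~\cite{BK} goes into the dependence that an adaptive algorithm
creates between its choices and the hidden variables. Three arguments let us
avoid tracking that dependence.

\begin{enumerate}
\item If everything except the type of one user or item is fixed, the algorithm
becomes a decision tree querying a random row or column of a sign matrix. There
are few shallow trees, so none of them finds many more likes than dislikes
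(Lemma~\ref{l:probe}). This replaces row and column regularity and both
posterior computations in~\cite{BK}.

\item The item lower bound needs the maximum load of a balls-and-bins process
that the algorithm stops adaptively. Its expectation is enough, and this follows
from one supermartingale (Lemma~\ref{l:load}). This replaces the four-step tail
estimate of~\cite[Claim~7.9]{BK}.

\item The item-item algorithm chooses $\ell$ representatives whose types depend
on earlier classification errors. If the candidates are listed in advance, then
with high probability the representatives cover the types of the first $\ell$
candidates, and those types are i.i.d. This replaces the conditional
near-uniformity analysis of~\cite[Lemma~6.5]{BK}.
\end{enumerate}

Several ideas are kept from~\cite{BK}: the algorithms, the identification of the
recommendations that must be uncertain, the link between the number of types a
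user sees and the maximum load, and the event that we call ambiguity. Our proofs
of the user-user upper bound and of the linear user lower bound are condensed
versions of theirs. The tools are standard. The first argument above is the
finite-class union bound of learning theory~\cite{BEHW}, and the second is the
usual exponential-moment bound on an expected
maximum~\cite[Section~2.5]{BLM}, applied at a stopping time.

Online CF without repetition was analyzed earlier in~\cite{BCS} for user-user
algorithms and in~\cite{BSV} for item-item algorithms. The closest later work is
that of Karzand and Bresler~\cite{KB}, which treats user and item structure
together, up to logarithmic factors. It distinguishes four kinds of uncertain
recommendation, and its assumptions exclude the case $\qu=N$ considered below.
Ariu et al.~\cite{ARYP} study random feedback, and Pasteris et al.~\cite{PVHGP}
study adversarial preferences over a finite set of items. Those models and
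bounds differ from the ones here.

\subsection{Outline}
Section~\ref{s:model} sets up the model and Section~\ref{s:results} summarizes
the results. Sections~\ref{s:uu} and~\ref{s:ul} prove the upper and lower bounds
for users, and Sections~\ref{s:ii} and~\ref{s:il} prove those for items. The
four theorems carry the same numbers as in the arXiv version of~\cite{BK}.
Appendix~\ref{s:app} records two basic inequalities. No result of~\cite{BK} is
used in the proofs.

\subsection{Notation}
We use $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The symbols $\log$ and $\ln$
denote the binary and natural logarithms. A \emph{fair sign} is a uniform
element of $\{\pm1\}$. An item is \emph{new} if nobody has been recommended it
yet. Symbols not introduced in Section~\ref{s:model} are local to their section.

\section{Model}\label{s:model}

\subsection{Problem setup}
There are $N\ge2$ users and infinitely many items. In each step $t=1,\dots,T$,
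every user $u$ receives an item $a_{u,t}$ that she has not received before, and
reports a rating $L_{u,a_{u,t}}\in\{\pm1\}$. The recommendations are functions
of the earlier steps and of an independent random seed $\zeta$. A rating of $-1$
is a \emph{dislike}, and
\[
\reg(T)=\frac1N\,\Ex\,\big|\{(u,t)\in[N]\times[T]:L_{u,a_{u,t}}=-1\}\big|.
\]
We order the $NT$ recommendations by time, breaking ties by user.

\subsection{User preferences}
User $u$ has a uniform type $\tau_U(u)\in[\qu]$, where $\qu\le N$, and item $i$
has a uniform type $\tau_I(i)\in[\qi]$. The preference matrix $\Xi=(\xi_{k,j})$
is a $\qu\times\qi$ array of fair signs. All these variables are independent,
and $L_{u,i}=\xi_{\tau_U(u),\tau_I(i)}$. Let $Q$ be the number of user types
that are \emph{occupied} by at least one user. Then
\begin{equation}\label{e:Q}
\Ex Q=\qu\big(1-(1-1/\qu)^N\big)\ge\qu\big(1-e^{-N/\qu}\big).
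\end{equation}

Since item types are i.i.d., the law of a run is unchanged if we deal them out
in order of first use, giving type $\tau_I(k)$ to the $k$-th new item. In the
lower bounds we do this, and call that item $k$. Only the items in $[NT]$ can
then occur. We also extend the algorithm in any legal way to histories of
probability zero.

\subsection{The two regimes}
In the \emph{user structure model}, $\qi=2^{\qu}$ and $\Xi$ is instead the fixed
matrix having each vector of $\{\pm1\}^{\qu}$ as a column.

In the \emph{item structure model}, $\qu=N$. With i.i.d.\ user types some users
still share a type, whereas the proof in~\cite[Section~7]{BK} treats all user
types as distinct. We cover both the model as defined and the \emph{distinct
types} variant, in which $\tau_U(u)=u$ and $Q=N$.

\section{Main results}\label{s:results}
We describe the orders of magnitude here. The exact statements appear with their
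proofs. Feedback is noiseless throughout, as in the main results of~\cite{BK};
we do not treat their extension of the user-user algorithm to noise.

\subsection{User-user collaborative filtering}
Theorem~\ref{t:uu} gives regret $O(\min\{T,\ \log N+\qu T/N\})$. In the user
structure model, Theorem~\ref{t:ul} shows that every algorithm is about as bad
as random guessing for $\log\qu-O(\log\log N)$ steps, and has regret
$\Omega(\qu T/N)$ at all times. The bounds match up to a constant when
$\qu=N^{\alpha}$ for a fixed $\alpha\in(0,1)$.

\subsection{Item-item collaborative filtering}
With $r$ of order $\log(N\qi)$, Theorem~\ref{t:ii} gives regret
\[
O\Big(\min\Big\{T,\ 1+\log T+\sqrt{\qi rT/N}+rT/N\Big\}\Big).
\]
In the item structure model with $\qi=N^\beta$ for a fixed $\beta>0$,
Theorem~\ref{t:il} matches this up to logarithmic factors. That theorem spells
out the range of $\qi$, which the formal statement in~\cite{BK} leaves implicit.
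The range contains every case reached by the original proof
(Remark~\ref{r:range}).

\section{User-user algorithm and analysis}\label{s:uu}

\subsection{Algorithm}
Let $r=\lceil2\log(N\qu^2)\rceil$. The algorithm \textsc{User-User}
of~\cite{BK} has two phases.
\begin{enumerate}
\item Recommend the same $r$ new items to everybody, and group together the
users whose ratings are identical. There are at most $\qu$ groups.
\item Each group keeps a list, initially empty. In each step, a user receives an
item of her group's list that she has not rated, if there is one. Otherwise she
\emph{explores}: she receives a new item, which joins the list if she likes it.
\end{enumerate}

\begin{theorem}\label{t:uu}
If $\qi>18r$, then \textsc{User-User} has $\reg(T)=T/2$ for $T\le r$, and
\[
\reg(T)\le\frac r2+\frac{2\qu+2}{N}\,T+2\qquad\text{for }T>r.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{t:uu}}
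The following lemma is used for both algorithms.

\begin{lemma}\label{l:sep}
Let $x,y$ be independent uniform vectors in $\{\pm1\}^n$, where $n>4r$. The
probability that they agree at $r$ independently and uniformly chosen positions
is at most $2^{-r/2}$.
\end{lemma}
\begin{proof}
Reveal the positions one at a time, along with the two entries there. Each
position is unseen with conditional probability at least $3/4$, and then gives a
disagreement with probability $1/2$. So the probability in question is at most
$(5/8)^r\le2^{-r/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uu}]
Every rating in Phase~1 is a fair sign, so this phase costs $1/2$ per step. By
Lemma~\ref{l:sep}, some group mixes two user types with probability at most
$\qu^22^{-r/2}\le1/N$. By Lemma~\ref{l:azuma}, some row of $\Xi$ has fewer than
$\qi/3$ positive entries with probability at most $\qu e^{-\qi/18}\le1/N$.
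These two events contribute at most $2T/N$ to the regret. Outside the first of
them, only explorations can be disliked in Phase~2.

A user explores only after rating her group's whole list. The list therefore had
fewer than $T$ items at the start of that step, and each member adds at most one
during the step. Summing over the groups, there are always at most $\qu T+N$
liked explorations. Given any $\Xi$ outside the second event, each exploration
is liked with conditional probability at least $1/3$, so the expected number of
disliked explorations is at most $2(\qu T+N)$. Divide by $N$ and add the
contributions.
\end{proof}

\section{User structure only: lower bound}\label{s:ul}

\begin{theorem}\label{t:ul}
In the user structure model, every algorithm satisfies
\[
\reg(T)\ge
\begin{cases}
(T-1)/2 & \text{if } 16\,T\,2^T\log N\le\qu,\\[4pt]
\big(1-e^{-N/\qu}\big)\dfrac{\qu}{2N}\,T & \text{for all } T.
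\end{cases}
\]
In particular, $\reg(T)\ge(\frac12-\delta)T-4$ whenever $\delta>0$, $\qu\ge2$
and $T\le\log\qu-\log\big(16(\log\qu)\log\frac N\delta\big)$.
\end{theorem}

The last assertion is the form given in~\cite{BK}. It is trivial for
$\delta\ge1/2$. For smaller $\delta$ its hypothesis gives $T\le\log\qu$, and
hence $16\,T\,2^T\log N\le\qu$.

\subsection{Proof strategy}
Each recommendation reads one entry of a matrix of fair signs. We use two facts:
a short adaptive search in a random row finds almost as many minus signs as plus
signs, even if the matrix is known; and an entry read for the first time is
fair. Both are used again in Section~\ref{s:il}.

\subsection{Proof of Theorem~\ref{t:ul}}

\begin{definition}
A \emph{probe of depth $s$} is a deterministic rule that reads at most $s$
distinct coordinates of a vector $x\in\{\pm1\}^n$, using the values read so far
to choose the next coordinate or to stop. Its \emph{score} $f(x)$ is the sum of
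the values read.
\end{definition}

\begin{lemma}\label{l:probe}
Let $x_1,\dots,x_m$ be independent and uniform in $\{\pm1\}^n$, and let $s\ge1$.
With probability at least $1-\frac1{n+1}$, every probe of depth $s$ satisfies
\[
\frac1m\sum_{k=1}^mf(x_k)\le\eps:=\sqrt{\frac{2^{s+1}s\ln(n+1)}{m}}.
\]
\end{lemma}
\begin{proof}
A probe picks one of at most $n+1$ actions for each of the $2^s-1$ sign strings
of length less than $s$. So there are at most $(n+1)^{2^s-1}$ probes. Run a
fixed probe on $x_1,\dots,x_m$ in turn. The values read, padded with zeros, are
$ms$ martingale differences bounded by $1$. By Lemma~\ref{l:azuma}, their sum
exceeds $m\eps$ with probability at most $e^{-m\eps^2/(2s)}=(n+1)^{-2^s}$. Take
a union bound.
\end{proof}

\begin{lemma}\label{l:fresh}
Suppose that each rating is an entry of a matrix of independent fair signs, at a
position determined by the earlier ratings and by data independent of the
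matrix. If $K$ distinct entries are read in total, then $N\reg(T)\ge\Ex K/2$.
\end{lemma}
\begin{proof}
Given the data and the earlier ratings, an unread entry is $-1$ with probability
$1/2$. Sum over the $NT$ recommendations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ul}]
The $\qu\times NT$ matrix $A=(\xi_{k,\tau_I(i)})_{k,i}$ consists of independent
fair signs. Fix a user $u$, and condition on $A$, on $\zeta$, and on the types
of the other users. The run now depends only on the answers of $u$. Hence
$\sum_tL_{u,a_{u,t}}$ is the score of a probe of depth $T$ on the uniformly
random row $\tau_U(u)$ of $A$. The probe depends on $A$, but Lemma~\ref{l:probe}
covers all probes at once. If $16\,T\,2^T\log N\le\qu$, then $NT+1\le N^2$, and
so
\[
\Ex\sum_{t=1}^TL_{u,a_{u,t}}
\le\sqrt{\frac{2^{T+1}T\ln(NT+1)}{\qu}}+\frac{T}{NT+1}\le\frac12+\frac12 .
\]
User $u$ has $\frac12(T-\sum_tL_{u,a_{u,t}})$ dislikes, which proves the first
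bound.

At least $T$ entries of $A$ are read in the row of each occupied type, so
$K\ge QT$. Lemma~\ref{l:fresh} and~\eqref{e:Q} give the second bound.
\end{proof}

\section{Item-item algorithm and analysis}\label{s:ii}

\subsection{Algorithm}
Write $q=\qi$. The algorithm \textsc{Item-Item} of~\cite{BK} uses the parameters
\[
r=\lceil2\log(2Nq^2)\rceil,\qquad
\ell=\min\Big\{\Big\lceil18\log T+\sqrt{330\,qrT/N}\Big\rceil,\ q\Big\},\qquad
M=\lceil64qT/\ell\rceil .
\]
\begin{enumerate}
\item Take disjoint pools $\M^1,\M^2$ of $M$ new items each. Have each item $i$
rated by a set $U_i$ of $r$ users, assigned cyclically from a random ordering of
the users. This takes $\lceil2Mr/N\rceil$ steps.
\item Repeat the following $\ell$ times, or until $\M^2$ is empty. Choose a
uniformly random \emph{representative} from $\M^2$, and spend one step
completing its ratings by all users. Remove from both pools every item whose
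known ratings all agree with those of the representative. The items removed from
$\M^1$ form its \emph{cluster}.
\item Let $\R_u$ be the union of the clusters whose representatives $u$ likes.
Give $u$ the items of $\R_u$ that she has not rated, for as long as they last.
\end{enumerate}
A user with no assignment in some step receives a random item; this choice plays
no role below.

\begin{theorem}\label{t:ii}
If $\qi>13\log N$ and $\qu>4r$, then \textsc{Item-Item} has
\[
\reg(T)<Y(T):=4+\max\Big\{52\log T,\ \ 48\sqrt{\frac{\qi r}{N}T},\ \
270\,\frac rN\,T\Big\}.
\]
\end{theorem}

As in~\cite[Remark~6.3]{BK}, one obtains regret at most $\min\{Y(T),T/2\}$ by
recommending only new items when $T/2<Y(T)$.

\subsection{Proof of Theorem~\ref{t:ii}}
Put $v=qrT/(\ell N)$. We first show that
\begin{equation}\label{e:ii}
\reg(T)<\ell+135v+3 .
\end{equation}
This is trivial if $\ell>T$, so assume $\ell\le T$; in particular $\ell\le M$.
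All sets are defined as if Phases~1 and~2 ran to completion.

\paragraph{Ambiguous items.}
Call a pool item $i$ \emph{ambiguous} if the users in $U_i$ would give the same
ratings to some item type other than $\tau_I(i)$. The types of these users are
$r$ independent uniform positions in a column of $\Xi$. By Lemma~\ref{l:sep},
$i$ is ambiguous with probability at most $q2^{-r/2}\le1/(2Nq)$. Thus the number
$A$ of ambiguous items in the original pool $\M^1$ has $\Ex A\le M/(2Nq)$. A
representative removes all remaining items of its own type, and no unambiguous
item of another type.

\paragraph{The represented types.}
List $\M^2$ in uniformly random order in advance, and always take the first
remaining item as the representative. This implements Phase~2, because given the
past the remaining items are in uniformly random order. Each round removes the
first remaining item, so \emph{the first $\ell$ items of the list are all
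removed}. Let $G$ be the event that none of these $\ell$ items is ambiguous.
Then $\Pr[G^c]\le\ell/(2Nq)\le1/N$, and on $G$ each of their types has a
representative.

Fix a user $u$. Let $J$ be the set of types that she likes among those $\ell$
items, and let $V$ count the items of the original pool $\M^1$ with type in $J$.
On $G$, each of these $V$ items is ambiguous or belongs to $\R_u$, so
$|\R_u|\ge V-A$. User $u$ likes every unambiguous item of $\R_u$, and in Phase~3
she receives at most $(T-|\R_u|)_+$ items from outside $\R_u$. On $G$, she
therefore has at most $2A+(T-V)_+$ dislikes in Phase~3.

\paragraph{Bounding $\Ex(T-V)_+$.}
Reveal the $\ell$ i.i.d.\ types one by one, together with the rating of $u$ for
each. After $k$ of them, the next enlarges $J$ with conditional probability at
least $\frac12(1-k/q)\ge\frac12(1-k/\ell)$. Hence
\[
\Ex\,2^{-|J|}\le\prod_{k=0}^{\ell-1}\Big(1-\frac{1-k/\ell}{4}\Big)
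\le e^{-\ell/8}.
\]
By Markov's inequality, and since $\ell\ge13\log\min\{T,N\}$,
\[
\Pr\big[|J|<\ell/32\big]\le2^{\ell/32}e^{-\ell/8}\le2^{-\ell/13}
\le\frac1T+\frac1N .
\]
The set $J$ is independent of the types in $\M^1$, so given $J$ the variable $V$
is binomial with mean $\mu=M|J|/q$. If $|J|\ge\ell/32$, then $\mu\ge2T$, and
Lemma~\ref{l:var} bounds the conditional mean of $(T-V)_+$ by
$\mu/(4(\mu-T))\le1/2$. Altogether, $\Ex(T-V)_+\le\frac32+\frac TN$.

\paragraph{Combining the bounds.}
Charge a dislike for every step of Phases~1 and~2, and for every step on $G^c$.
This gives
\[
\reg(T)\le\Big(\frac{2Mr}N+1+\ell\Big)+\frac TN+\frac{M}{Nq}
+\Big(\frac32+\frac TN\Big).
\]
Here $Mr/N\le65v$. The hypotheses give $r\ge2$, $N>8$ and $q>39$, so
$M/(Nq)\le v$ and $2T/N\le v$. This proves~\eqref{e:ii}.

It remains to check that $\ell+135v\le W+1$, where $W=Y(T)-4$. Let
$b=\sqrt{qrT/N}=\sqrt{\ell v}$. If $\ell\ge135v$, then
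$135v\le\sqrt{135}\,b\le W/4$, while $\ell\le1+18\log T+19b\le1+3W/4$. If
$\ell<135v$, then $\ell^2<135b^2$, which by the definition of $\ell$ forces
$\ell=q$. In that case $\ell+135v<270v=270rT/N\le W$. \qed

\section{Item structure only: lower bound}\label{s:il}
Again write $q=\qi$, and define
\[
Z(T)=\begin{cases}
T/2 & \text{if } NT<\frac23\sqrt q,\\[4pt]
\dfrac{T}{5\log q}\,\log\dfrac{8q\log q}{NT}
 & \text{if } \frac23\sqrt q\le NT<4q\log q,\\[10pt]
T/(8\log q) & \text{if } 4q\log q\le NT<16q(\log q)^2,\\[4pt]
\frac12\sqrt{Tq/N} & \text{if } 16q(\log q)^2\le NT.
\end{cases}
\]

\begin{theorem}\label{t:il}
Let $N>32$ and $q>13\log N$, and set $r=\lfloor0.8\log q-4\log\log N\rfloor$ and
$\eta=1/\log N$. In the item structure model, with i.i.d.\ or distinct user
types, every algorithm satisfies
\begin{equation}\label{e:Z}
\reg(T)\ge\max\Big\{\frac12,\ \frac{Z(T)}4-\frac TN\Big\}.
\end{equation}
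If $r\le N/2$, or if the types are distinct and $r\le N$, then also
\begin{equation}\label{e:lin}
\reg(T)\ge\frac{1-\eta}{2}\cdot\frac{rT}N-\frac TN,
\end{equation}
and consequently
$\reg(T)\ge\frac{1-3\eta}2\max\big\{1,\frac12Z(T),\frac rNT\big\}-\frac TN$.
\end{theorem}

\begin{remark}\label{r:range}
The last inequality is the one in~\cite{BK}. That paper assumes
$q=\Omega(\log N)$ throughout. Its proof treats the user types as distinct and
uses $1\le r\le N$, and $r\ge1$ already forces $q>(\log N)^5>13\log N$. Some cap
on $r$ is necessary, since $\reg(T)\le T$ while $r\to\infty$ as $q\to\infty$.
The hypotheses of Theorem~\ref{t:ii} imply $r\le N/2$.
\end{remark}

\subsection{Proof strategy}
Let $n_i$ be the number of user types that rate item $i$ during the run, and put
\[
D=N\reg(T),\qquad S_s=\sum_i\min\{n_i,s\}.
\]
Thus $S_1$ is the number of items used. Let $\Lambda\ge1$ be the largest number
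of used items that share a type. Lemma~\ref{l:cost} shows that the first few
ratings of each item are costly, so an algorithm that uses many items has large
regret. If it uses few, then $\Lambda$ is small by Lemma~\ref{l:load}. Each user
must then try at least $T/\Lambda$ item types, which is costly by
Lemma~\ref{l:fresh}.

\subsection{Proof of Theorem~\ref{t:il}}

\begin{lemma}\label{l:cost}
Let $s\ge1$ be an integer and $0<\eps\le1$. If $2^{s+1}s\ln(N+1)/q\le\eps^2$,
then
\[
D\ge\frac{1-\eps}2\,(\Ex S_s-T).
\]
\end{lemma}
\begin{proof}
Let $G$ be the event that every probe of depth $s$ has average score at most
$\eps$ over the $q$ columns of $\Xi$. By Lemma~\ref{l:probe}, $\Pr[G^c]\le1/N$.

Fix an item $i$. Condition on a matrix $\Xi$ in $G$, on $\zeta$, on the user
types, and on the types of all other items. The run now depends only on the
ratings of $i$, which are entries of a uniformly random column $x$ of $\Xi$.
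Whether $i$ is used at all does not depend on $x$; suppose that it is. The first
$p=\min\{n_i,s\}\ge1$ distinct coordinates of $x$ read by recommending $i$
define a probe of depth $s$. They include $(p-f(x))/2$ dislikes, and
conditionally $\Ex f(x)\le\eps\le\eps\,\Ex p$. So $i$ receives at least
$\frac{1-\eps}2\Ex p$ dislikes in conditional expectation.

Averaging and summing over $i$ gives $D\ge\frac{1-\eps}2\Ex[S_s\mathbf 1_G]$.
Finally, $S_s\le NT$ implies $\Ex[S_s\mathbf 1_{G^c}]\le T$.
\end{proof}

\begin{lemma}\label{l:load}
For every $\theta>1$,
\[
\Ex\Lambda\le\frac{\log q+\frac32(\theta-1)\,\Ex S_1/q}{\log\theta}.
\]
\end{lemma}
\begin{proof}
Let $m_j(k)$ count the items of type $j$ in $[k]$, and put
$\Phi_k=\sum_{j\in[q]}\theta^{m_j(k)}$ and $\lambda=(\theta-1)/q$. Let
$\mathcal F_k$ be generated by $\Xi$, $\zeta$, the user types, and
$\tau_I(1),\dots,\tau_I(k)$. Then
$\Ex[\Phi_{k+1}\mid\mathcal F_k]=(1+\lambda)\Phi_k$, so $e^{-\lambda k}\Phi_k$
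is a supermartingale starting at $q$. Whether a $(k+1)$-st item is ever used is
determined by $\mathcal F_k$, so $S_1$ is a bounded stopping time. Since
$\theta^\Lambda\le\Phi_{S_1}$, optional stopping gives
$\Ex\exp(\Lambda\ln\theta-\lambda S_1)\le q$. Now apply Jensen's inequality and
use $\log e<3/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:il}]
Each rating in the first step is a fair sign, so $\reg(T)\ge1/2$. For the other
bounds, note that $N>32$ gives $\ln(N+1)\le0.8\log N$, $\eta<1/5$ and $q>64$.
We also have
\begin{equation}\label{e:half}
\Ex(N/2-Q)_+\le1 .
\end{equation}
This is trivial for distinct types. For i.i.d.\ types, the $N$ occupancy
indicators are negatively correlated, because $(1-2/N)^N\le(1-1/N)^{2N}$. Hence
$\Var Q\le N/4$. Also $\Ex Q\ge5N/8$ by~\eqref{e:Q}, so Lemma~\ref{l:var}
gives~\eqref{e:half}.

\medskip\noindent\textbf{Proof of~\eqref{e:lin}.}
We may assume $r\ge1$. Then $q\ge2^{5r/4}(\log N)^5$, so
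\[
2^{r+1}r\ln(N+1)/q\le1.6\,r2^{-r/4}\eta^4\le5\eta^4\le\eta^2,
\]
and Lemma~\ref{l:cost} applies with $s=r$ and $\eps=\eta$. Each occupied type
rates at least $T$ items, so $\sum_in_i\ge QT$. Since $n_i\le Q$, for every $s$
we have
\begin{equation}\label{e:S}
S_s\ge\min\{1,s/Q\}\sum_in_i\ge T\min\{Q,s\}.
\end{equation}
Under either hypothesis on $r$ we get $\Ex S_r\ge(r-1)T$, using~\eqref{e:half}
when $r\le N/2$. Therefore $D\ge\frac{1-\eta}2(r-2)T$, which
implies~\eqref{e:lin}.

\medskip\noindent\textbf{Proof of~\eqref{e:Z}.}
As $q>13\log N\ge16\ln(N+1)$, Lemma~\ref{l:cost} applies with $s=1$ and
$\eps=1/2$. Next, a user sees at least $T/\Lambda$ item types, so the number of
distinct entries of $\Xi$ that are read is
\[
K\ge\frac{QT}{\Lambda}\ge\frac{NT}{2\Lambda}-T\,(N/2-Q)_+ .
\]
Apply Lemma~\ref{l:fresh}, then Jensen's inequality and~\eqref{e:half}. The two
lemmas give, respectively,
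\begin{equation}\label{e:two}
D+T\ge\frac{\Ex S_1}4\qquad\text{and}\qquad D+T\ge\frac{NT}{4\,\Ex\Lambda}.
\end{equation}

Put $z=T/Z(T)$ and $x=NT/q$. Our goal is $D+T\ge NT/(4z)$. By the first
inequality in~\eqref{e:two} we may assume $\Ex S_1/q\le x/z$. By the second, it
then suffices to show $\Ex\Lambda\le z$.
\begin{itemize}
\item In the first range of $Z$, we have $z=2$. The number of pairs in $[NT]$
with equal types is at least $\Lambda-1$, and has mean at most
$(NT)^2/(2q)<1$.
\item In the second range, take $\theta=8(\log q)/x$, so that
$z=5\log q/\log\theta$. Since $2<\theta\le12\sqrt q\log q\le q^{5/3}$, we have
$z\ge3$, and hence $\frac32\theta x/z\le4\log q$. Lemma~\ref{l:load} gives
$\Ex\Lambda\le5\log q/\log\theta=z$.
\item In the last two ranges, $z=\max\{8\log q,\,2\sqrt x\}$.
Lemma~\ref{l:load} with $\theta=2$ gives
$\Ex\Lambda\le\log q+\frac32x/z\le z/8+3z/8<z$. \qedhere
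\end{itemize}
\end{proof}

\begin{remark}
The simplified statement in~\cite[Section~3]{BK} assumes $q>25(\log N)^5$, has
$\log q$ in place of $r$, and omits the term $-T/N$. To recover it, take
$s=\lfloor\frac12\min\{\log q,N\}\rfloor$. Now $q>2^{16}$, so $s\ge8$ and
$2^{s+1}s\ln(N+1)/q\le0.43\,q^{-0.3}\log q\le1/4$. Lemma~\ref{l:cost}
with~\eqref{e:half} and~\eqref{e:S} gives $D\ge(s-2)T/4\ge T$. Together
with~\eqref{e:Z}, this yields
$\reg(T)=\Omega\big(Z(T)+\min\{\log q,N\}\,T/N\big)$.
\end{remark}

\section{Discussion}
None of the proofs computes the law of a hidden type given the feedback. Each
bounds an adaptive quantity by something whose law is known in advance: the best
score of any shallow probe, a potential of an i.i.d.\ sequence of types, or the
types at the head of a random list. The logarithmic gaps between
Theorems~\ref{t:ii} and~\ref{t:il} are the same as in~\cite{BK}. It would be
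interesting to know whether these arguments also shorten the analysis of joint
user and item structure in~\cite{KB}, where a recommendation can involve both a
user and an item of uncertain type.

\appendix
\section{Concentration lemmas}\label{s:app}

\begin{lemma}[Azuma--Hoeffding~\cite{Azuma,Hoeffding}]\label{l:azuma}
If $X_1,\dots,X_n$ are martingale differences with $|X_k|\le1$, then
$\Pr[\sum_kX_k\ge a]\le e^{-a^2/(2n)}$ for all $a>0$.
\end{lemma}

\begin{lemma}\label{l:var}
If $X$ has finite variance and $a<\Ex X$, then
$\Ex(a-X)_+\le\dfrac{\Var X}{4(\Ex X-a)}$.
\end{lemma}
\begin{proof}
For $d>0$, the inequality $(y-2d)^2\ge0$ gives $(y-d)_+\le y^2/(4d)$. Take
$y=\Ex X-X$ and $d=\Ex X-a$.
\end{proof}

\end{document}
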